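# How Far Can Local Updates Go? Tight Communication Bounds for Stationary Decentralized MARL Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully decentralized multi-agent reinforcement learning (MARL) policy evaluation (PE), $N$ agents observe one trajectory, receive private rewards and average parameters with their neighbors. Hairi, Zhang and Liu showed that local temporal-difference (TD) updates reach mean squared error $\epsilon$ in $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ communication rounds. We determine what can be gained by replacing their inner loop with an arbitrary linear procedure with arbitrary private memory. We keep two properties of their algorithm: it recovers from interruptions of communication, and it stays stable when the consensus weights change. The optimal number of rounds is $\Theta(\epsilon^{-1/2})$ if stability is required for all doubly stochastic weights, $\Theta(\epsilon^{-N/(2N+4)})$ if it is required only for networks of $N$ agents, and $\Theta(\epsilon^{-1/4})$ if it is required only for symmetric weights. Each rate is attained with the optimal $\mathcal O(1/\epsilon)$ samples. Sharing $k$ vectors per round divides each exponent by exactly $k$, when speed is measured by the decay of the whole state.

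## 1 Introduction

1) **Background and Motivation:** The critic of a decentralized actor-critic method must evaluate the team reward, which no agent observes. In the algorithm of Hairi, Zhang and Liu [1], each agent takes $K$ local TD steps and then one consensus step. Different rewards pull the parameters apart between consensus steps, an effect that they call agent drift. Balancing this drift against progress gives $\mathcal O(\epsilon^{-1}\log^2(1/\epsilon))$ samples and $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ rounds.

Logarithmically many rounds suffice if the agents can agree on a time to stop learning and start averaging [4, 5]. The algorithm of [1] needs no such agreement. It repeats the same round indefinitely and forgets its initial parameters, so it can run continuously and resume after a fault without a reset. It also keeps a private variable, the average-reward tracker, and one might hope that richer private memory could cancel the drift. This raises two questions:

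- *Can any local computation with these properties beat $\epsilon^{-1/2}$ rounds?*
- *If so, what determines the best exponent?*

2) **Technical Challenges:** There are three obstacles.

- *Unrestricted memory.* Private memory allows momentum and drift corrections of every order, so the lower bound cannot come from solving one recursion. We encode the protocol in an analytic function and show that stability confines its values to a sector.
- *Random coefficients.* TD updates multiply the parameters by matrices that depend on the trajectory, and consecutive rounds share a state. We give an instance on which a change of signs makes the rounds independent.
- *Fractional exponents.* Matching the lower bound requires a filter of fractional order. It must be cut off after finitely many rounds without losing stability or a logarithmic factor.

3) **Main Results and Contribution:** Let $\nu=1$, $1+2/N$ or $2$ according as stability is required for all weights, all weights on $N$ agents, or all symmetric weights. Let $\chi$ be the network parameter defined in Section 3, which is $\Theta(N^2)$ on a symmetric ring.

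- On every network, recovery to error $\epsilon$ takes $\Omega((\chi/\sqrt\epsilon)^{1/\nu})$ rounds, whatever the memory and the number of samples (Theorem 1). The exponent of [1] is therefore optimal for the weights allowed there.
- If the protocol only has to tolerate arbitrary initial parameters, then $\text{samples}\times\text{rounds}^{2\nu}=\Omega(\epsilon^{-2})$ (Theorem 2).
- An explicit protocol attains both bounds with $\mathcal O(1/\epsilon)$ samples (Theorem 3).
- With $k$ shared vectors and any linear read-out, the settling time is $\epsilon^{-1/(2k\nu)}$ up to one logarithm (Theorem 4).

These lower bounds concern linear, time-invariant protocols. They are not information-theoretic, and Section 5.3 describes what escapes them.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 gives the algorithm. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

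## 2 Related work

**1) Decentralized policy evaluation:** Doan et al. [2] analyzed TD with one consensus step per sample. Batching [3] and local updates [1] reduce the number of rounds to $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$. The logarithmic bounds of [4, 5] use a terminal averaging phase. Salgia and Chi [6] proved a communication lower bound for federated Q-learning. It comes from the bias of maximization, which is absent here.

**2) Lower bounds in decentralized optimization:** The closest lower bound is that of Koloskova et al. [7]. They show that decentralized SGD needs $\widetilde\Omega(\epsilon^{-1/2})$ iterations on heterogeneous data. That result concerns one algorithm, with no auxiliary memory. Sundararajan et al. [8] use transfer functions to show that one state vector per agent cannot give exact convergence. Our bounds are quantitative and allow any amount of memory.

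Treating stationary linear methods as a class follows Arjevani et al. [9]. Reading robust stability as a restriction on the range of an analytic function goes back to Tannenbaum [10], and was applied to optimization in [11].

**3) Consensus filters:** The tension among exactness, robustness to initialization and internal stability is known in dynamic average consensus [12, 13]. Second-order consensus fails on large directed rings, and higher orders fail whenever the algebraic connectivity tends to zero [14]. The order $1+2/N$ appears as a stability threshold for fractional-order consensus in Cao et al. [15]. These thresholds concern particular families of dynamics. We show that the same three numbers govern the complexity of every protocol in our class.

Our constructions borrow fractional dynamics from [15] and cascades from [16, 17]. Acceleration by momentum on symmetric networks is also familiar [17, 18].

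## 3 Stationary local-update protocols for MARL-PE

The norm $\|\cdot\|$ is the Euclidean or spectral norm. For a family $X=(X^i)_{i\le N}$ of random vectors, put $\|X\|_*^2=\frac1N\sum_i\mathbb E\|X^i\|^2$. Matrices of size $N\times N$ act on the agent index. Put $\Pi=\mathbf 1\mathbf 1^\top/N$ and $X^\perp=(I-\Pi)X$.

### 3.1 System Model

We use the average-reward model of [1]. A fixed joint policy generates states $s_t$ and joint actions $a_t$ in finite spaces. All agents see the features $\phi(s_t)\in\mathbb R^n$, and only agent $i$ sees $r^i(s_t,a_t)$. Let $J^i$ be its average reward. With stationary expectations, put
$$\Psi=\mathbb E[\phi(s)(\phi(s')-\phi(s))^\top],\qquad v^{*i}=-\Psi^{-1}\mathbb E[\phi(s)(r^i-J^i)],\qquad w^*=\frac1N\sum_i v^{*i}.$$
Every agent must estimate the TD fixed point $w^*$. The *error* at round $l$ is $\frac1N\sum_i\mathbb E\|w^i_l-w^*\|^2$, which is the error of [1] divided by $N$. Rewards are normalized so that $\frac1N\sum_i\|r^i\|_\infty^2\le1$.

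Round $l$ supplies the features $Z_l=(\phi(s_{lK}),\dots,\phi(s_{lK+K}))$ and the $K$ rewards $\mathbf r_l^i$ of each agent $i$. Let $A$ be the consensus weight matrix.

**Definition 1 (Stationary protocol).** A protocol of *width* $k$ gives each agent a state $\xi^i_l$ of any finite dimension. Its first $kn$ coordinates are shared and the others are private. In round $l$, agent $i$ computes
$$\eta_l^i=M(Z_l)\xi_l^i+F(Z_l)\mathbf r_l^i .$$
The shared coordinates of $\xi^i_{l+1}$ are those of $\sum_jA_{ij}\eta_l^j$, and the private coordinates are those of $\eta^i_l$. The estimate is $w_l^i=\mathsf R\xi_l^i$.

The matrix functions $M,F$ and the matrix $\mathsf R$ are arbitrary, except that the protocol must not depend on the sign convention of the features. That is, for some diagonal matrix $\Lambda$ with entries $\pm1$,
$$M(-Z)=\Lambda M(Z)\Lambda,\qquad F(-Z)=\Lambda F(Z),\qquad \mathsf R\Lambda=-\mathsf R.\tag{1}$$
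The protocol is *parameter-sharing* if $k=1$ and the shared vector is $w^i_l$ itself.

Vanilla, batching and local TD are parameter-sharing protocols. Their private coordinate is the reward tracker $\mu^i$, and $\Lambda$ is $-1$ on $w^i$ and $+1$ on $\mu^i$. Adding private momentum or linear drift corrections keeps a protocol in the class.

### 3.2 Technical Assumptions

**Assumption 1.** The state chain is irreducible and aperiodic. The features satisfy $\|\phi(s)\|\le1$. The feature matrix has full column rank, and its range does not contain the all-one vector.

**Assumption 2.** The matrix $A$ is doubly stochastic. Its positive entries are the diagonal and the edges of a connected graph on $N\ge2$ agents.

These are the assumptions of [1]. We call the state chain together with the features the *environment*. On $\mathbf 1^\perp$, define
$$B=A(I-A)^{-1},\qquad \chi=\|B\|.$$
Then $\chi>0$ unless $A=\Pi$. We consider three classes $\mathcal W$ of matrices satisfying Assumption 2.

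| Class | Members | Index $\nu$ |
|---|---|---|
| $\mathcal W_{\rm all}$ | all matrices | $1$ |
| $\mathcal W_N$, $N\ge3$ | all $N\times N$ matrices | $1+2/N$ |
| $\mathcal W_{\rm sym}$ | all symmetric matrices | $2$ |

**Definition 2 (Stability).** A protocol is *stable on* $\mathcal W$ if, with zero rewards, $\|\xi_l\|_*\to0$ for every $A\in\mathcal W$ and every initial state.

No rate is required. The protocol may be tuned to $\epsilon$, to the environment and to one nominal network, and only on that network must it be accurate.

**Definition 3 (Accuracy).** Start a parameter-sharing protocol at round $-l_0\le0$ with zero private coordinates. In rounds $-l_0,\dots,0$, overwrite the parameters with deterministic values satisfying $\|w_l\|_*\le1$. The protocol is *$(\epsilon,L)$-accurate after outages* on $A$ if its error is at most $\epsilon$ for all $l\ge L$, for every $l_0$, all such values and all normalized rewards. It is *$(\epsilon,L)$-accurate from a cold start* if this holds for $l_0=0$.

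The communication complexity is $L$ and the sample complexity is $KL$. The guarantee in [1, Theorem 1] depends on the past only through $(w_0^i,\mu_0^i)$, so it is a guarantee after outages.

For general width, auxiliary messages have no natural scale. We therefore use an asymptotic measure.

**Definition 4 (Settling).** A protocol is *$(\epsilon,L)$-settling* on $A$ if two conditions hold. From the zero state, the upper limit of the error is at most $\epsilon$ for all normalized rewards. With zero rewards, $\|\xi_l\|_*^2=\mathcal O(\epsilon^{l/L})$ as $l\to\infty$, from every initial state.

## 4 Decentralized TD learning with filtered consensus corrections

Each agent runs a private copy of average-reward TD [19] and averages its iterates, as in [20]. It also records how much each consensus step changed its message. Its next message is the private estimate plus a weighted sum of these corrections.

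Fix an integer $H\ge4$ and put $\alpha=\nu/3$. Let $\gamma=1/2$ for $\mathcal W_{\rm all}$ and $\mathcal W_{\rm sym}$, and $\gamma=2^{-N-2}$ for $\mathcal W_N$. Write $(1-q)^{-\alpha}=\sum_jc_jq^j$ and define
$$\kappa_j=(1-j/H)_+^5,\qquad P(q)=\sum_{j\ge0}\kappa_jc_jq^j,\qquad S(q)=1-\gamma+\gamma P(q)^3=\sum_{j\ge0}S_jq^j.\tag{2}$$
Thus $S_0=1$ and $\deg S<3H$.

**Algorithm 1.** Put $T=KH$ and $\beta=T^{-1/2}$. All private variables and buffers start at zero. In round $l$, each agent $i$ does the following.

1. For each of the $K$ transitions $(s,r^i,s')$, update simultaneously
$$v^i\leftarrow v^i+\beta\big(r^i-\mu^i+(\phi(s')-\phi(s))^\top v^i\big)\phi(s),\qquad \mu^i\leftarrow\mu^i+\beta(r^i-\mu^i).$$
2. Let $\hat v_l^i$ be the mean of the last $T$ values of $v^i$.
3. Record the correction $d_l^i=w_l^i-y_{l-1}^i$.
4. Send $y_l^i=\hat v_l^i+\sum_{j\ge1}S_jd^i_{l+1-j}$.
5. Set $w^i_{l+1}=\sum_jA_{ij}y_l^j$.

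This is a parameter-sharing protocol, with $\Lambda=+1$ on $\mu^i$ and $-1$ elsewhere. Keeping the sum of $v^i$ over each of the last $H$ rounds, it stores $\mathcal O(H)$ vectors.

## 5 Complexity analysis of stationary protocols

All lower bounds use one environment $\mathcal E_0$. Its states are independent uniform signs, starting from $+1$, and $\phi(s)=s$. Each agent's actions are independent uniform signs that do not affect the states. Assumption 1 holds and $\Psi=-1$. For rewards $r^i=u^is$, we have $w^*=\frac1N\sum_iu^i$.

In the upper bounds, $c$ and $C$ denote positive constants that depend only on the environment and the class. The constants $C_A$ and $H_A$ may also depend on $A$.

### 5.1 Supporting Lemmas

The first two lemmas apply to every protocol.

**Lemma 1.** *On $\mathcal E_0$, let agent $i$ receive the reward $s_tu_t^i$ at time $t$, with $u^i_t$ deterministic. There are matrices $\mathsf M,\mathsf F$, depending only on the protocol, such that $\mathbb Ew_l^i=\mathsf Rx_l^i$. Here $x_l^i$ has the same initial value as $\xi_l^i$ and follows Definition 1 with the deterministic local step*
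$$x\mapsto\mathsf Mx+\mathsf F(u^i_{lK},\dots,u^i_{lK+K-1})^\top .$$
*Moreover, $\|x_l\|_*\le\|\xi_l\|_*$.*

Let $E=(I_k\ \ 0)^\top$ and define the *response* of the protocol by
$$S(q)=E^\top(I-q\mathsf M)^{-1}E=\sum_{j\ge0}S_jq^j .$$
The coefficient $S_j$ is what remains, after $j$ rounds, of a common perturbation of the shared variables. For Algorithm 1 the response is the polynomial (2).

**Lemma 2.** *Let the protocol be stable on $\mathcal W$ in $\mathcal E_0$. Then $S$ is holomorphic on the closed unit disc. For $|q|<1$, every eigenvalue $s$ of $S(q)$ satisfies*
$$s\notin(-\infty,0],\qquad|\arg s|\le\frac{\nu\pi}2,\qquad |s|\le\Big(\frac{1+|q|}{1-|q|}\Big)^\nu .$$
*If $k=1$, then $\sum_{j<L}|S_j|\le15L^\nu$ for every $L\ge1$.*

Small drift forces $|S(1)|$ to be of order at least $\chi/\sqrt\epsilon$. Fast recovery forces the first $L$ coefficients to supply most of this sum. Lemma 2 limits how much they can supply.

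The next two lemmas concern Algorithm 1. The first is a standard averaging estimate, proved for completeness.

**Lemma 3.** *For $T\ge C$, we have $\|\hat v_l\|_*\le C$ for all $l$, and $\|\hat v_l-v^*\|_*\le CT^{-1/2}$ for $l\ge H$. With zero rewards and any initial value, the root mean square of $(\mu^i,v^i)$ after $t$ samples is $\mathcal O(e^{-c\beta t})$.*

**Lemma 4.** *Let $S$ be given by (2), and let $A\in\mathcal W$. Then $G(q)=(B+S(q)I)^{-1}=\sum_jG_jq^j$ exists on the closed unit disc. For $H\ge H_A$,*

- *(a) $\|G(1)\|\le CH^{-\nu}$ and $\|G_j\|\le CH^{3-\nu}j^{-4}$ for $j\ge1$, so that $\sum_{j\ge H}\|G_j\|\le CH^{-\nu}$;*
- *(b) $\sum_j(1+j^2)\|G_j\|^2\le C_A$, so that $\sum_j\|G_j\|\le C_A$;*
- *(c) $\sum_{j\ge H}\|G_j-G_{j-1}\|\le C_AH^{-1-\nu}\log H$.*

### 5.2 Main Results

Throughout, $\mathcal W$ is one of the three classes, $\nu$ is its index, $0<\epsilon\le1/64$, and $L$ is a positive integer.

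**Theorem 1.** *In $\mathcal E_0$, let a parameter-sharing protocol be stable on $\mathcal W$ and $(\epsilon,L)$-accurate after outages on some $A\in\mathcal W$. Then*
$$L\ge\Big(\frac{\chi}{30\sqrt\epsilon}\Big)^{1/\nu}.$$

**Theorem 2.** *In $\mathcal E_0$, let a parameter-sharing protocol be stable on $\mathcal W$ and $(\epsilon,L)$-accurate from a cold start on some $A\in\mathcal W$. Then $KL\ge3/(4\epsilon)$. If $A$ has an eigenvalue $a\in(0,1)$, then also*
$$KL\cdot L^{2\nu}\ge\Big(\frac{a}{216(1-a)\epsilon}\Big)^2 .$$
*In particular, $\mathcal O(1/\epsilon)$ samples force $\Omega(\epsilon^{-1/(2\nu)})$ rounds.*

Every symmetric $A$ on an incomplete graph has such an eigenvalue. A missing edge gives a positive definite $2\times2$ principal submatrix, and interlacing applies.

**Theorem 3.** *Fix any environment satisfying Assumption 1 and any $A\in\mathcal W$ with $A\ne\Pi$. For all sufficiently small $\epsilon$, there are $K,H$ such that Algorithm 1 is stable on $\mathcal W$ and $(\epsilon,L)$-accurate after outages on $A$, with*
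$$L\le C\Big(\frac{\chi}{\sqrt\epsilon}\Big)^{1/\nu},\qquad KL\le\frac{C_A}\epsilon .$$

**Theorem 4.** *Fix the width $k$ and a number of agents allowed by $\mathcal W$. Put $A_a=aI+(1-a)\Pi$.*

*(a) In $\mathcal E_0$, suppose that a protocol of width $k$ is stable on $\mathcal W$ and $(\epsilon,L)$-settling on $A_a$ for every $a\in[1/2,5/6]$. Then $L\ge\epsilon^{-1/(2k\nu)}/200$.*

*(b) Fix any environment satisfying Assumption 1. For small $\epsilon$, some protocol of width $k$ is stable on $\mathcal W$ and $(\epsilon,L)$-settling on all these networks, with $L=\mathcal O(\epsilon^{-1/(2k\nu)}\log(1/\epsilon))$. The same holds with this family replaced by any fixed $A\in\mathcal W$.*

### 5.3 Discussion

**1) Comparison with local TD:** In $\mathcal E_0$, the algorithm of [1] is stable on $\mathcal W_{\rm all}$ for every $K$ and every $0<\beta<1$. Indeed, with zero rewards $\mu^i$ decays geometrically, each TD step multiplies $w^i$ by an independent uniform element of $\{1,1-2\beta\}$, and $\|A\|=1$. Theorems 1 and 2 therefore apply to it with $\nu=1$, even when it runs on a symmetric network. For protocols that are this robust, only the logarithms in [1] can be removed, and Theorem 3 removes them.

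**2) The value of knowing the class:** The synthetic experiments of [1] use a ring with weights $(0.3,0.4,0.3)$, for which $\chi=\Theta(N^2)$. As $\epsilon\to0$, the optimum on this ring is $\Theta(N^2\epsilon^{-1/2})$ rounds under stability on $\mathcal W_{\rm all}$, and $\Theta(N\epsilon^{-1/4})$ under stability on $\mathcal W_{\rm sym}$. In the second case Algorithm 1 takes $\Theta(\epsilon^{-3/4})$ local steps per round.

Acceleration has an unavoidable cost. By inequality (5) below, some $|S_j|$ is at least $\chi/(2L\sqrt\epsilon)$. An initial error is thus temporarily amplified by this factor.

**3) Scope:** Terminal averaging [4, 5] is not stationary. Exact tracking methods that rely on a conserved quantity do not forget their initialization. Self-healing methods [13] and proportional-integral estimators [12] retain an internal mode that never decays but is invisible in the estimate. All of these fall outside Definitions 1 and 2, and they can be faster. We make no claim about nonlinear protocols, and Theorem 4 leaves a logarithmic gap.

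**Table 1.** Dependence on $\epsilon$ for parameter-sharing protocols. The last three rows are worst-case optima for accuracy after outages, on any fixed $A\neq\Pi$ in the class.

| Approach | Samples | Rounds |
|---|---|---|
| Batching [3] | $\mathcal O(\epsilon^{-3/2}\log\frac1\epsilon)$ | $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ |
| Local TD [1] | $\mathcal O(\epsilon^{-1}\log^2\frac1\epsilon)$ | $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ |
| Stable on $\mathcal W_{\rm all}$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/2})$ |
| Stable on $\mathcal W_N$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-N/(2N+4)})$ |
| Stable on $\mathcal W_{\rm sym}$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/4})$ |

## 6 Conclusion

For stationary linear protocols, the communication exponent of MARL-PE is set by the networks on which the protocol must remain stable. The exponent $1/2$ of local TD is optimal for general doubly stochastic weights, however much private memory is used. Knowing the number of agents lowers it to $N/(2N+4)$, and symmetry lowers it to $1/4$. Neither improvement changes the order of the sample complexity.

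## Appendix A. Proofs of the lower bounds

Put $\delta=\sqrt\epsilon\le1/8$ and $\mathsf g=\mathsf F\mathbf 1$. By Jensen's inequality, every accuracy guarantee also holds for the means.

### A.1 Proof of Lemma 1

Put $\sigma_l=s_{lK}$ and $Z_l'=\sigma_lZ_l$. The vector $Z'_l$ consists of a $1$ followed by $K$ uniform signs that are independent of the past. Its last entry is $\sigma_l\sigma_{l+1}$.

Let $\Lambda_1=I$ and $\Lambda_{-1}=-\Lambda$, and put $\tilde\xi^i_l=\Lambda_{\sigma_l}\xi^i_l$. By (1), $\mathsf R\tilde\xi_l^i=w^i_l$ and
$$\Lambda_{\sigma_{l+1}}\eta_l^i=\Lambda_{\sigma_l\sigma_{l+1}}\big(M(Z'_l)\tilde\xi_l^i+F(Z'_l)\,\sigma_l\mathbf r_l^i\big).$$
The entries of $\sigma_l\mathbf r^i_l$ are $Z'_{l,j}u^i_{lK+j}$. Hence the right side is linear in $\tilde\xi^i_l$ and the $u^i_t$, with coefficients that depend only on $Z'_l$. These coefficients are independent of $\tilde\xi_l$, and their law does not depend on $l$.

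The matrix $\Lambda_{\sigma_{l+1}}$ is diagonal and common to all agents, so it commutes with the consensus step. Taking $x_l^i=\mathbb E\tilde\xi_l^i$ proves the lemma. The argument also covers overwritten parameters, since the change of signs leaves $w_l^i$ fixed. ∎

### A.2 Proof of Lemma 2

Let $a$ be an eigenvalue of a matrix in $\mathcal W$. Along a corresponding eigenvector, the mean dynamics with zero rewards have the matrix $\mathsf M_a=(I-(1-a)EE^\top)\mathsf M$. Stability implies that $\mathsf M_a$ has spectral radius below one. For complex $a$, consider real and imaginary parts. Taking $a=1$ shows that $S$ is holomorphic on the closed disc. The matrix determinant lemma gives
$$\det(I-q\mathsf M_a)=\det(I-q\mathsf M)\,\det\big(aI+(1-a)S(q)\big).\tag{3}$$
So, for $a\ne1$ and $b=a/(1-a)$, the number $-b$ is not an eigenvalue of $S(q)$ when $|q|\le1$.

Each class contains $aI+(1-a)\Pi$ for $0\le a<1$. This excludes $(-\infty,0]$, and gives the sector for $\mathcal W_{\rm sym}$.

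For $\mathcal W_N$, let $\Gamma$ be the cyclic shift and $\omega=e^{2\pi\mathrm i/N}$. For $t_1,t_2\ge0$, not both zero, consider
$$A=\big(I+t_1(I-\Gamma)+t_2(I-\Gamma^\top)\big)^{-1}.$$
Its Neumann series shows that it is positive and doubly stochastic. It has an eigenvalue with $1/b=t_1(1-\omega)+t_2(1-\bar\omega)$. These values of $b$ cover all nonzero numbers with $|\arg b|\le\pi/2-\pi/N$. Hence $|\arg s|\le\pi/2+\pi/N=\nu\pi/2$. Letting $N\to\infty$ gives the sector for $\mathcal W_{\rm all}$.

Next, use the principal power to define $X=(S^{1/\nu}-I)(S^{1/\nu}+I)^{-1}$. It is holomorphic, its eigenvalues have modulus at most one, and $X(0)=0$. Thus $\operatorname{tr}X^j$ is bounded by $k$ and vanishes to order at least $j$ at zero. Schwarz's lemma gives $|\operatorname{tr}X(q)^j|\le k|q|^j$ for all $j$. So $X(q)$ has spectral radius at most $|q|$, which gives the bound on $|s|$.

Finally, let $k=1$ and $S^{1/\nu}=\sum_jp_jq^j$. This function has nonnegative real part and $p_0=1$, so $|p_j|\le2$ by Carathéodory's inequality. For $r=e^{-1/L}$ we have $(1+r)/(1-r)\le3L$ and $\sum_j|p_j|^2r^{2j}\le1+2L\le3L$. On the circle $|q|=r$ we therefore have $|S|\le(3L)^{\nu-1}|S^{1/\nu}|$. Cauchy–Schwarz and Parseval give
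$$\sum_{j<L}|S_j|\le e\sqrt L\,(3L)^{\nu-1}\sqrt{3L}\le15L^\nu.\qquad∎$$

**Remark.** For $k=1$ and $\nu\in\{1,2\}$, the lemma needs stability only on rings with fixed weights. Suppose that $S$ is nonconstant. By (3), the image of the disc under $S/(S-1)$ is a connected open set that contains $\infty$ and misses all eigenvalues of these rings. For weights $(0.3,0.4,0.3)$, the eigenvalues are dense in an interval containing $[0,1]$, so $S$ avoids $(-\infty,0]$. For weights $(0.1,0.1,0.8)$, they are dense in the ellipse $0.1+0.9\cos t+0.7\mathrm i\sin t$. This ellipse encloses the disc $|a-\frac12|<\frac12$, so $\operatorname{Re}S\ge0$.

### A.3 Proof of Theorem 1

Assume $\chi>0$ and use rewards $u^is$. Let $y_l^i$ be the shared coordinate of the mean state after the local step. Put $d_l=\mathbb Ew_l-y_{l-1}$, with $y_{-l_0-1}=0$ and $d_l=0$ for $l<-l_0$. The mean recursion becomes $x^i_{l+1}=\mathsf Mx^i_l+\mathsf gu^i+Ed^i_{l+1}$. Hence
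$$\mathbb Ew_l=V_{l+l_0}u+\sum_{j\ge0}S_jd_{l-j},\qquad V_l=\sum_{j<l}E^\top\mathsf M^j\mathsf g.\tag{4}$$
For $l\ge1$ we have $d_l=(A-I)y_{l-1}$. Thus $d_l\perp\mathbf 1$ and $\mathbb Ew_l^\perp=-Bd_l$.

*Equal rewards.* Take $u=\mathbf 1$, $l_0=0$ and $w_0=0$. Then $d=0$, so $|V_l-1|\le\delta$ for $l\ge L$. The limit $V_\infty$ satisfies the same bound.

*Opposed rewards.* Take $u\perp\mathbf 1$ with $\|u\|_*=1$ and $\|Bu\|_*=\chi$, again starting from zero. By stability, $\mathbb Ew_l$ and $d_l$ have limits $w_\infty$ and $d_\infty$. They satisfy
$$w_\infty=V_\infty u+S(1)d_\infty,\qquad w_\infty=-Bd_\infty,\qquad\|w_\infty\|_*\le\delta .$$
Applying $B$ gives $V_\infty Bu=(B+S(1)I)w_\infty$. Therefore $(1-\delta)\chi\le(\chi+|S(1)|)\delta$, and $|S(1)|\ge3\chi/(4\delta)$.

*A long outage.* Take $u=\mathbf 1$ and overwrite the parameters with zero. All agents coincide, so we treat their variables as scalars, and $d_l=0$ for $l\ge1$. During the outage the mean dynamics have the matrix $\mathsf M_0$, which is stable because $\Pi\in\mathcal W$. So the $d_l$ are bounded uniformly in $l_0$, and each $d_l$ with $l\le0$ tends to the same limit $d^*$ as $l_0\to\infty$.

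Equation (4) at $l=0$ gives $d^*=-V_\infty/S(1)$. At $l=L$ it gives
$$\mathbb Ew_L\longrightarrow V_\infty+d^*\sum_{j\ge L}S_j=\frac{V_\infty}{S(1)}\sum_{j<L}S_j .$$
Accuracy requires this limit to be at least $1-\delta$. Hence
$$\sum_{j<L}|S_j|\ge\frac{1-\delta}{1+\delta}\,|S(1)|\ge\frac{\chi}{2\delta}.\tag{5}$$
Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 2

Put $\zeta=\sqrt{\epsilon KL}$. As in A.3, $|V_l-1|\le\delta$ for $l\ge L$. Taking zero rewards and $w_0=\mathbf 1$ gives $|S_l|\le\delta$ for $l\ge L$.

*Samples.* Start from zero and give every agent the reward $s_ta_t^1$, where $a^1_t$ is the first agent's action. Then $w^*=0$. By Lemma 1, the mean of $w_L^i$ given the actions is a linear form $\sum_{t<KL}\tau_ta_t^1$. Accuracy gives $\sum_t\tau_t^2\le\epsilon$.

For $l\le L$, the number $V_l$ is the sum of the $\tau_t$ over the last $l$ rounds. Hence $|V_l|\le\zeta$ by Cauchy–Schwarz. Taking $l=L$ gives $\zeta\ge7/8$, which proves the first claim. It also follows that $|V_l|\le2\zeta$ for all $l$.

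*The transient.* Let $b=a/(1-a)$, and let $u$ be a real eigenvector for $a$ with $\|u\|_*=1$. With rewards $u^is$ and zero initial state, $\mathbb Ew_l=W_lu$, where $|W_l|\le\delta$ for $l\ge L$. By (4), the generating functions satisfy
$$(b+S(q))\,W(q)=b\,V(q).\tag{6}$$
We claim that $Q(q)=\sum_{l<L}W_lq^l$ satisfies $|Q|\le36\zeta L^\nu$ on $[0,1]$.

If $\nu<2$, then $\nu\le5/3$, and Lemma 2 gives $|b+S|\ge b/2$ on the disc. The first $L$ coefficients of $W$ depend only on the first $L$ coefficients of $V$. Parseval therefore gives $\sum_{l<L}W_l^2\le4\sum_{l<L}V_l^2\le4L\zeta^2$. So $|Q|\le2\zeta L$.

If $\nu=2$, use that $S(q)>0$ for $0\le q<1$. There $|W(q)|\le|V(q)|\le2\zeta/(1-q)$, so $|Q(q)|\le3\zeta/(1-q)$. Thus $|Q|\le12\zeta L^2$ on $[0,1-1/(4L^2)]$. By Chebyshev's bound on the growth of a polynomial outside an interval, passing to $[0,1]$ costs a factor of at most $\big(\frac{2L+1}{2L-1}\big)^L\le3$. This proves the claim.

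*Conclusion.* Put $x=\delta/(36\zeta L^\nu)$ and $q=1-x$. Splitting each series at index $L$ gives
$$x|W(q)|\le2\delta,\qquad |S(q)|\le15L^\nu+\delta/x\le54\zeta L^\nu,$$
$$xV(q)\ge(1-\delta)(1-Lx)-\zeta Lx\ge1-2\delta .$$
By (6), $b(1-2\delta)\le2\delta(b+54\zeta L^\nu)$. Hence $\zeta L^\nu\ge b/(216\delta)$, and squaring gives the result. ∎

### A.5 Proof of Theorem 4(a)

Put $\ell=\log(1/\delta)>2$. The parameter $b=a/(1-a)$ ranges over $[1,5]$. By Definition 4 and Lemma 1, the matrices $\mathsf M$ and $\mathsf M_a$ have spectral radius at most $e^{-\ell/L}$. By (3), $\det(bI+S(q))$ is holomorphic and nonzero for $|q|<e^{\ell/L}$.

Let $\langle\cdot\rangle$ denote the average over $b=3+2\cos t$, with $t$ uniform on $[0,2\pi]$. For every complex $s$,
$$0\le\langle\log|b+s|\rangle\le\log(5+|s|).\tag{7}$$
The first inequality is Jensen's formula for $z^2+(s+3)z+1$. Consequently
$$h(q)=\langle\log|\det(bI+S(q))|\rangle$$
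is nonnegative and harmonic for $|q|<e^{\ell/L}$.

For equal rewards $u=\mathbf 1$, the limiting mean estimate is $f_\infty=\mathsf R(I-\mathsf M)^{-1}\mathsf g$. Thus $|f_\infty|\ge1-\delta$. For $u\perp\mathbf 1$, it is $f(b)u$ with $|f(b)|\le\delta$. Here $f(b)=\mathsf Rx$, where $x=\mathsf Mx+\mathsf g+Ed$ and $E^\top x=-bd$. Solving these equations gives
$$f(b)=f_\infty-\mathsf R(I-\mathsf M)^{-1}E\,(bI+S(1))^{-1}E^\top(I-\mathsf M)^{-1}\mathsf g .$$
So $f(b)\det(bI+S(1))$ is a polynomial in $b$ of degree $k$ with leading coefficient $f_\infty$. Applying (7) to its linear factors gives $\log|f_\infty|\le\log\delta+h(1)$. Hence $h(1)\ge\ell-1$.

Harnack's inequality in the disc $|q-1|<\ell/L$ now gives
$$h(1-1/L)\ge\frac{\ell-1}{\ell+1}\,h(1)\ge\ell-3 .$$
On the other hand, Lemma 2 and (7) give $h(1-1/L)\le k\log(5+(2L)^\nu)\le k\log(9L^\nu)$. Therefore $L^\nu\ge\delta^{-1/k}/(9e^3)$, and $9e^3<200$. ∎

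## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 3

We use the Poisson-equation method [21]. Fix an agent, and put $\varsigma=\|r^i\|_\infty$, $\phi_t=\phi(s_t)$ and $e_t=(\mu^i_t-J^i,\ v^i_t-v^{*i})$. Then
$$e_{t+1}=e_t+\beta(D_te_t+z_t),\qquad D_t=\begin{pmatrix}-1&0\\-\phi_t&\phi_t(\phi_{t+1}-\phi_t)^\top\end{pmatrix}.$$
Here $\|z_t\|\le C\varsigma$, and $z_t$ has stationary mean zero. By Assumption 1, $x^\top\Psi x=-\frac12\mathbb E[((\phi(s')-\phi(s))^\top x)^2]<0$ for $x\ne0$. So the stationary mean $\bar D$ is Hurwitz. Choose $U\succ0$ with $\bar D^\top U+U\bar D=-I$.

Let $f_t=f(s_t,a_t,s_{t+1})$ be bounded with stationary mean zero. By geometric mixing, $\hat f(s)=\sum_{j\ge0}\mathbb E[f_j\mid s_0=s]$ is bounded by $C\|f\|_\infty$. Moreover,
$$f_t=\hat f(s_t)-\hat f(s_{t+1})+m_t,\tag{8}$$
where $m_t$ is a martingale difference bounded by $C\|f\|_\infty$.

Take $f_t=D_t^\top U+UD_t+I$ and $\mathcal V_t=e_t^\top(U+\beta\hat f(s_t))e_t$. For small $\beta$, $\mathcal V_t$ is comparable to $\|e_t\|^2$. Conditioning on the history up to $s_t$ and using (8),
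$$\mathbb E_t\mathcal V_{t+1}\le\mathcal V_t-\beta\|e_t\|^2+C\beta\varsigma\|e_t\|+C\beta^2(\|e_t\|^2+\varsigma^2)\le(1-c\beta)\mathcal V_t+C\beta\varsigma^2 .$$
This proves the decay when $\varsigma=0$. From the zero initial state, it gives $\mathbb E\|e_t\|^2\le C\varsigma^2$ for all $t$.

Summing the recursion over a window of length $T$ that starts at $t_0$ gives
$$\bar D\sum e_t=\frac{e_{t_0+T}-e_{t_0}}\beta-\sum z_t-\sum(D_t-\bar D)e_t .$$
Apply (8) to $z_t$ and to $D_t-\bar D$, and sum by parts. In $L^2$, the martingale terms are at most $C\varsigma\sqrt T$ and the boundary terms are at most $C\varsigma$. The terms containing $e_{t+1}-e_t$ total at most $C\varsigma\beta T$, and the first term on the right is at most $C\varsigma/\beta$. Since $\beta=T^{-1/2}$, the window mean of $e_t$ has $L^2$ norm at most $C\varsigma T^{-1/2}$. Squaring and averaging over the agents completes the proof. ∎

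### B.2 Proof of Lemma 4

*Step 1: the range of $S$.* The function $f(q)=(1-q)^{-\alpha}$ satisfies
$$\operatorname{Re}\Big(1+\frac{qf''}{f'}\Big)=\operatorname{Re}\frac{1+\alpha q}{1-q}>0 .$$
It therefore maps the disc onto a convex set, whose closure is $\{z^\alpha:\operatorname{Re}z\ge1/2\}$. The numbers $\kappa_{|j|}$ are the Fourier coefficients of a probability density, namely the fivefold convolution of the Fejér kernel. So $P(q)$ is an average of values of $f$. It follows that, for $|q|\le1$,
$$S(q)\in\mathcal D:=\{1-\gamma+\gamma z^\nu:\operatorname{Re}z\ge1/2\}.$$

*Step 2: invertibility.* Suppose that $B+sI$ is singular for some $s\in\mathcal D$. Then $A$ has an eigenvalue $a\ne1$ with
$$z^\nu-1=-\frac1{\gamma(1-a)}.\tag{9}$$
Since $|a|\le1$, this gives $\operatorname{Re}z^\nu\le1-1/(2\gamma)\le0$. For $\mathcal W_{\rm all}$, that contradicts $\operatorname{Re}z\ge1/2$. For $\mathcal W_{\rm sym}$, it makes $z^2$ real and nonpositive, which is also impossible.

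For $\mathcal W_N$ we use the theorem of Dmitriev and Dynkin [22]: *every eigenvalue $a\ne1$ of an $N\times N$ stochastic matrix satisfies $|\arg(1-a)|\le\pi/2-\pi/N$.* After conjugating if necessary, write $z=re^{\mathrm i(\pi/2-\theta)}$ with $0<\theta\le\pi/2$ and $r\sin\theta\ge1/2$. By (9), the argument of $z^\nu-1$ lies in $[\nu\pi/2,\,2\pi-\nu\pi/2]$. Hence
$$0\le\operatorname{Im}\big[(z^\nu-1)e^{-\mathrm i\nu\pi/2}\big]=\sin(\nu\pi/2)-r^\nu\sin(\nu\theta).$$
Since $\operatorname{Re}z^\nu<0$, we have $\nu\theta<\pi/2$, and so $\sin(\nu\theta)\ge\sin\theta$. Thus $r^{\nu-1}\le2$, that is, $r^\nu\le2^{(N+2)/2}$. But $r^\nu\ge1/(2\gamma)-1=2^{N+1}-1$, a contradiction.

The set $\mathcal D$ is closed, and $\|(B+sI)^{-1}\|\le2/(1+|s|)$ when $|s|\ge2\chi+1$. By compactness,
$$\|G\|\le\frac{C_A}{1+|S|}\ \text{ on the closed disc},\qquad\|G\|\le\frac2{1+|S|}\ \text{ where }|S|\ge2\chi+1.\tag{10}$$

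*Step 3: the size of $P$.* For $|t|\le\pi$, put $\varrho=|t|+1/H$. We claim that
$$|P(e^{\mathrm it})|\ge c\varrho^{-\alpha},\qquad|\partial_t^mP(e^{\mathrm it})|\le C\varrho^{-\alpha-m}\quad(0\le m\le4).\tag{11}$$
We have $c_j\asymp(j+1)^{\alpha-1}$. For $|t|\le1/H$, both bounds follow by termwise summation, using $\cos(jt)\ge\cos1$. Now let $|t|>1/H$.

For the lower bound, put $\pi_j=\kappa_{j-1}c_{j-1}-\kappa_jc_j$ for $j\ge1$. These numbers sum to one and satisfy $\pi_j\ge\kappa_jc_{j-1}(1-\alpha)/j\ge0$. With $j_0=\lceil1/(4|t|)\rceil\le H/2$,
$$\operatorname{Re}\big[(1-e^{\mathrm it})P(e^{\mathrm it})\big]=\sum_j\pi_j(1-\cos jt)\ge ct^2\sum_{j\le j_0}j^\alpha\ge c|t|^{1-\alpha}.$$
Dividing by $|1-e^{\mathrm it}|$ gives the lower bound.

For the upper bounds, put $Y(q)=\sum_j\kappa_jq^j$. The coefficient of $q^j$ in $Y^{(m)}$ is $g(j)$, where
$$g(x)=(x+1)\cdots(x+m)\big(1-(x+m)/H\big)_+^5 .$$
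This function vanishes at $-1,\dots,-m$ and for $x\ge H-m$. Its $m$-th derivative is $(C/H)$-Lipschitz on $[-m,\infty)$. The constant coefficient of $(1-q)^{m+1}Y^{(m)}$ is at most $m!$. The other coefficients are $(m+1)$-th differences of $g$. Each is at most $C/H$ in modulus, and at most $H$ of them are nonzero. Hence $|Y^{(m)}(q)|\le C|1-q|^{-m-1}$ on the closed disc.

The beta integral gives $c_j=\frac{\sin\pi\alpha}\pi\int_0^1x^{j+\alpha-1}(1-x)^{-\alpha}\,dx$. So $P(q)$ is the corresponding mixture of the functions $Y(xq)$. Since $|1-xe^{\mathrm it}|\ge c(1-x+|t|)$,
$$|P^{(m)}(e^{\mathrm it})|\le C\int_0^1\frac{x^{\alpha-1}(1-x)^{-\alpha}}{(1-x+|t|)^{m+1}}\,dx\le C|t|^{-\alpha-m}.$$
This proves (11).

*Step 4: the coefficients of $G$.* By (11), on the unit circle $1+|S|\ge c\varrho^{-\nu}$ and $|\partial_t^mS|\le C\varrho^{-\nu-m}$. The derivative $\partial_t^mG$ is a fixed linear combination of terms $G^{p+1}\prod_{i\le p}\partial_t^{m_i}S$ with $\sum_im_i=m$. Hence (10) gives
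$$\|\partial_t^mG\|\le C_A\varrho^{\nu-m}\qquad(0\le m\le4).$$
When $\varrho$ is below a threshold that depends only on $A$ and the class, the second bound in (10) applies, and $C_A$ can be replaced by $C$.

For $H\ge H_A$, it follows that $\|G(1)\|\le CH^{-\nu}$ and
$$\int_{-\pi}^{\pi}\|\partial_t^4G\|\,dt\le CH^{3-\nu}+C_A\le2CH^{3-\nu}.$$
Four integrations by parts give (a). Since $\nu\ge1$, both $G$ and $\partial_tG$ are bounded by $C_A$, and Parseval gives (b). Finally,
$$\|\partial_t^4[(1-e^{\mathrm it})G]\|\le C_A\varrho^{\nu-3}\le C_AH^{2-\nu}/\varrho .$$
Thus $\|G_j-G_{j-1}\|\le C_Aj^{-4}H^{2-\nu}\log H$, which gives (c). ∎

### B.3 Proof of Theorem 3

*Stability.* Take any matrix $A\in\mathcal W$, zero rewards and any initial state. Since $d_{l+1}=(A-I)y_l$, the generating functions satisfy
$$\big(A+(I-A)S(q)\big)\,d(q)=q(A-I)\hat v(q)+\text{a polynomial}.\tag{12}$$
The matrix on the left fixes $\mathbf 1$ and equals $(I-A)(B+S(q)I)$ on $\mathbf 1^\perp$. By Lemma 4, its inverse has geometrically decaying coefficients. By Lemma 3, the private TD variables decay geometrically. Hence so do $d_l$, $y_l$ and $w_l$. This argument needs only $H\ge4$ and $T\ge C$.

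*Accuracy.* Extend all sequences by zero before round $-l_0$. Steps 3 and 4 of the algorithm give, for every $l$,
$$f_l:=w_l-\hat v_{l-1}=\sum_{j\ge0}S_jd_{l-j}.\tag{13}$$
For $l\ge1$ we have $\Pi d_l=0$ and $w_l^\perp=-Bd_l$. Now fix $l\ge3H$. Then $\Pi w_l=\Pi\hat v_{l-1}$, so the network average has root mean squared error at most $CT^{-1/2}$.

By (13), the filter $B+S$ maps $d^\perp$ to the sequence $w_m^\perp+Bd_m^\perp-\hat v^\perp_{m-1}$. Its first two terms cancel for $m\ge1$. Applying $G$ gives
$$w_l^\perp=B\sum_{j\ge0}G_j\hat v^\perp_{l-1-j}-B\sum_{j\ge l}G_jw^\perp_{l-j}-B^2\sum_{j\ge l}G_jd^\perp_{l-j}.\tag{14}$$
In the first sum, write $\hat v=v^*+(\hat v-v^*)$ and split the second part at $j=H$. By Lemmas 3 and 4, the first term has norm at most $C\chi H^{-\nu}+C_AT^{-1/2}$. The second term has norm at most $C\chi H^{-\nu}$, because $\|w_m\|_*\le1$ for $m\le0$.

For the third term, let $R=1/S$. Lemma 4 with $A=\Pi$ gives $|R(1)|\le CH^{-\nu}$ and $\sum_jj|R_j|\le C\sqrt H$. For the second bound, use (b) for $j\le H$ and (a) for $j>H$. So $R(q)=R(1)+(1-q)\tilde R(q)$ with $\sum_j|\tilde R_j|\le C\sqrt H$. For $m\le0$ we have $\|f_m\|_*\le C$, and (13) gives
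$$d_m=R(1)f_m+\tilde d_m-\tilde d_{m-1},\qquad\tilde d_m=\sum_j\tilde R_jf_{m-j},\qquad\|\tilde d_m\|_*\le C\sqrt H .$$
Summation by parts turns the last sum in (14) into
$$R(1)\sum_{j\ge l}G_jf^\perp_{l-j}+G_l\tilde d_0^\perp+\sum_{j>l}(G_j-G_{j-1})\tilde d^\perp_{l-j}.$$
By Lemma 4, its norm is at most $C_A(H^{-2\nu}+H^{-\nu-1/2}\log H)=o(H^{-\nu})$.

After enlarging $H_A$, the root mean squared error is therefore at most
$$C\chi H^{-\nu}+C_A(KH)^{-1/2}$$
for all $l\ge3H$, uniformly over outages. Choose $H=\lceil(2C\chi/\sqrt\epsilon)^{1/\nu}\rceil$, $K=\lceil4C_A^2/(\epsilon H)\rceil$ and $L=3H$. For small $\epsilon$, both $H$ and $T$ are large enough, and the stated bounds follow. ∎

### B.4 Proof of Theorem 4(b)

Put $\rho=1-1/H$. Run $k$ copies of steps 3–5 of Algorithm 1, each with the polynomial $S(\rho q)$. The first copy has input $\hat v_l$. Each later copy uses the current parameter of the previous copy in place of $\hat v_l$. The estimate is the parameter of the last copy. This protocol has width $k$.

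For every network in $\mathcal W$, the matrix in (12) is now invertible for $|q|\le1/\rho$. With zero rewards, the private TD variables decay at the rate $e^{-c\sqrt T/H}$ per round, which is below $\rho$ for $T\ge C$. Induction over the copies gives $\|\xi_l\|_*=\mathcal O(\rho^l)$. This proves stability, and the decay condition of Definition 4 with $L=\lceil H\log(1/\epsilon)\rceil$.

From the zero state, the cascade delays $\Pi\hat v$ by $k$ rounds. By the computation leading to (14), it applies the filter $(qBG(\rho q))^k$ to $\hat v^\perp$. By Lemma 4(b), the norms of the coefficients of this filter sum to at most $C_A^k$. Since $P(\rho)\ge\rho^HP(1)\ge cH^\alpha$, (10) shows that its value at $q=1$ has norm at most $(C_AH^{-\nu})^k$.

Lemma 3 now bounds the upper limit of the root mean squared error by $\mathcal O(H^{-k\nu}+T^{-1/2})$. Take $H$ and $T$ to be sufficiently large, of orders $\epsilon^{-1/(2k\nu)}$ and $1/\epsilon$. For the family $A_a$ we have $B=bI$ with $b\in[1,5]$. By compactness, the constant in (10) is uniform over this family, and so are all constants derived from it. ∎
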